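# The Worst-Case Cost of Bayesian Monte-Carlo Tree Search over All Tree Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Monte-Carlo Tree Search (MCTS) has been observed to need more trials as trees become deeper and wider. We ask how large the cost can become. We work with known finite minimax trees whose leaves give 0/1 payoffs at independent, uniformly distributed rates. For all $d,\delta\le 1/4$, we determine the worst-case expected number of trials needed to bring the $\delta$ and $1-\delta$ posterior quantiles of the root within distance $d$. Up to a factor polylogarithmic in $K$, it is
$$K=\delta\left(\frac{\ln\delta}{\ln(1-\delta)}\right)^{1/\alpha},\qquad\text{where } d=\alpha(1-\alpha)^{(1-\alpha)/\alpha}.$$
The lower bound holds already for 2-ply trees. The upper bound holds for every tree and is attained by a simple new descent rule. We also show that the optimal worst-case mean absolute error after $N$ trials is $(0.356\ldots+o(1))/\ln N$, and we bound the loss of the chosen move for fixed root width. Under the sampling rules of UCT and Bayes-UCT, the worst-case error in the root value does not tend to zero.

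## 1 INTRODUCTION

*Bayesian Monte-Carlo Tree Search*, introduced by Tesauro, Rajan and Segal [16], keeps a posterior distribution for the value of each node of a game tree and uses these distributions to direct its trials. Their testbed is a minimax tree of known shape with bandit arms at the leaves. They tabulate the number of trials needed to reach a fixed error, and this number rises with both depth and width. Their largest gains over UCT [10] occur on trees of irregular shape. Their convergence theorems concern a fixed tree in which every leaf is sampled infinitely often.

These findings suggest a question. If the shape of the tree is unrestricted, how many trials can a Bayesian searcher be forced to make, and which shapes are hardest? Without a prior there is no bound, since one good leaf can be hidden among arbitrarily many bad ones. With a prior, a very large tree may need no trials at all, because inference alone can locate its value.

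We answer the question for independent uniform payoff rates, the correctly specified case of [16]. Our main result, Theorem 1, gives the worst-case cost of a credible interval up to polylogarithmic factors, simultaneously in its length $d$ and its tail probability $\delta$, for $d,\delta\le1/4$. For fixed $\delta$, the cost is exponential in $1/d$, and we obtain the constant in the exponent. For fixed $d$, it is polynomial in $1/\delta$, and we obtain the degree. Up to the same factors, no tree of any depth is harder than the hardest 2-ply tree.

The upper bound comes from a new way of descending the tree. The searcher fixes a window of values about which the root is undecided. At each node it moves to the child whose distribution is flattest across that window, as measured by a ratio of two logarithms. The rule uses only the CDF values already maintained by the numeric method of [16].

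Theorems 2 and 3 treat the two error measures plotted in [16]: the absolute error of a value estimate, and the loss of the chosen move. Theorem 4 shows that the sampling rule matters. For value estimation, neither UCT nor the two Bayes-UCT rules has a guarantee that is uniform over trees.

The existence of some size-independent bound can be deduced from a theorem of Austin [2], as we explain in section 5. Our contributions are the matching bounds and the rule that attains them.

## 2 BAYESIAN MCTS BACKGROUND

A *tree* is a finite rooted tree whose interior nodes are labelled MAX or MIN and have one or more children. The searcher knows the tree. The leaves have independent payoff rates, uniform on $[0,1]$. The value of a leaf is its rate, and interior values are given by the minimax recursion. We write $V$ for the root value.

A *trial* at a leaf returns 1 with probability equal to its rate, and 0 otherwise. A *policy* chooses leaves adaptively and may randomize. All probabilities include the draw of the rates from the prior.

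Under any policy, the posterior rates are independent beta variables. The posterior CDF $F_v$ of node $v$ is computed from those of its children $j$ by
$$F_v=\prod_j F_j\quad\text{(MAX)},\qquad 1-F_v=\prod_j(1-F_j)\quad\text{(MIN)}. \tag{1}$$
Each $F_v$ is continuous and strictly increasing on $[0,1]$. We write $Q$ for the posterior quantile function of the root.

Bayes-UCT1 and Bayes-UCT2 [16] choose the child $j$ of a MAX node that maximizes, respectively,
$$\mu_j+\sqrt{2\ln N/n_j}\qquad\text{and}\qquad \mu_j+\sqrt{2\ln N}\,\sigma_j .$$
Here $\mu_j$ and $\sigma_j$ are the posterior mean and standard deviation, $n_j$ counts the child's trials, and $N$ counts the parent's. UCT uses the first formula with the average reward in place of $\mu_j$.

We study three quantities. Each is a supremum over trees of an infimum over policies.

- $N^*(d,\delta)$ is the expected number of trials until $Q(1-\delta)-Q(\delta)\le d$.
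- $R^*(N)$ is the mean absolute error of an estimate of $V$ after at most $N$ trials.
- $S^*(N,W)$ is the expected value of $V$ minus the value of the recommended root child, after at most $N$ trials. Here the root must be a MAX node with $W$ children, and the subtrees below them are arbitrary.

## 3 WINDOW SEARCH FORMALISM

For $0<d<1$, define $\alpha=\alpha(d)\in(0,1)$ by
$$d=\max_{0\le r\le1}\,(r^{1-\alpha}-r)=\alpha(1-\alpha)^{(1-\alpha)/\alpha}. \tag{2}$$
The maximum is attained at $r=(1-\alpha)^{1/\alpha}$. As a function of $\alpha$, it is increasing and convex, with slope $1/e$ at zero. Together with $(1-\alpha)^{1/\alpha}\le 1/e$, this gives
$$d\le\alpha\le ed,\qquad d\le\frac{\alpha}{e(1-\alpha)},\qquad \alpha(d)-\alpha(d')\le e(d-d')\quad(d'<d). \tag{3}$$
Note that $\alpha(1/4)=1/2$.

A *window* is a pair $0<x<y<1$, and its length is $y-x$. Given a window, each node has two tail probabilities,
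$$u_v=F_v(x),\qquad w_v=1-F_v(y).$$
They are positive and their sum is less than 1. For such pairs define
$$D^+(u,w)=\ln\frac{\ln u}{\ln(1-w)},\qquad D^-(u,w)=D^+(w,u),\qquad \Psi=\max(D^+,D^-),$$
$$\Lambda_d(u,w)=\min(u,w)\,e^{\Psi(u,w)/\alpha(d)}.$$
The functions $D^\pm$ and $\Psi$ are positive and decreasing in both arguments. They are small when the distribution is nearly flat across the window. The quantity $K$ of the abstract is $\Lambda_d(\delta,\delta)$.

Throughout, $\delta\le1/4$ and $\ell=\ln(1/\delta)$. Since $\delta\le-\ln(1-\delta)\le4\delta/3$ and $4/3<\ell\le1/\delta$,
$$\ell\le\Psi(\delta,\delta)\le2\ell. \tag{4}$$

The *descent rule* for a window starts at the root and selects children as follows, breaking ties arbitrarily:
$$\text{MAX: minimize }\ \frac{\ln F_j(x)}{\ln F_j(y)},\qquad\qquad \text{MIN: minimize }\ \frac{\ln(1-F_j(y))}{\ln(1-F_j(x))}. \tag{5}$$
That is, it minimizes $D^+$ at MAX nodes and $D^-$ at MIN nodes.

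*Window Search* has three parameters: a tail level $\delta$, a threshold $K_0$, and a grid spacing $h$, where $1/h\ge4$ is an integer. It considers the windows with endpoints in $\{h,2h,\dots,1-h\}$. A window is *open* if the root's tail probabilities satisfy
$$\min(u,w)\ge\delta\qquad\text{and}\qquad\Lambda_{y-x}(u,w)\le K_0 .$$
While some window is open, the algorithm selects one, descends by (5), makes one trial at the leaf it reaches, and updates (1) along the path.

Replacing each rate $r$ by $1-r$ and exchanging MAX with MIN exchanges $u$ with $w$ and $D^+$ with $D^-$. We use this symmetry to treat only MAX nodes in the proofs.

### 3.1 PATH INEQUALITIES

We use the coordinates $s=-\ln u$ and $t=-\ln(1-w)$, so that $0<t<s$. By (1), both coordinates add over the children of a MAX node. Let $\partial=s\,\partial_s+t\,\partial_t$ denote differentiation outward along rays from the origin.

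*Lemma 1:*

(a) We have $\partial D^+=0$ and $\partial D^->0$. Moreover, $\Psi=D^+$ when $u\ge w$, and $\Psi=D^-$ when $u\le w$.

(b) There is an absolute constant $A>0$ such that, whenever $u\le w$,
$$\left(\frac{s}{s-t}+\frac{A}{D^-}\right)\partial D^-\ \ge\ s+1 .$$

(c) $\Lambda_d(u,w)$ is nonincreasing in each of $u$, $w$ and $d$.

*Proof:* Put $g(r)=-\ln(-\ln(1-e^{-r}))$ and $k(r)=rg'(r)$. Then
$$D^+=\ln(s/t),\qquad D^-=g(s)-g(t),\qquad \partial D^-=k(s)-k(t).$$

(a) In terms of $p=e^{-r}$, we have $k=p\ln p/((1-p)\ln(1-p))$. Hence
$$p(1-p)\frac{d\ln k}{dp}=1-\frac{1-p}{\ln(1/p)}-\frac{p}{\ln(1/(1-p))}.$$
By $\ln z<z-1$ for $z>1$, the two fractions exceed $p$ and $1-p$ respectively. So the right side is negative and $k'(r)>0$, which proves $\partial D^->0$. Along each ray, $u$ decreases from 1 to 0 and $w$ increases from 0 to 1. The ray therefore contains exactly one point with $u=w$, and there $D^+=D^-$. The description of $\Psi$ follows.

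(b) The function $g'=-p/((1-p)\ln(1-p))$ is analytic in $p$ near $p=0$, where it equals 1. Thus, as $r\to\infty$,
$$g'(r)=1+O(e^{-r}),\qquad k(r)=r+O(re^{-r}),\qquad k'(r)=1+O(re^{-r}).$$
Also $k(r)\to0$ as $r\to0$. By continuity and $k'>0$, there are constants $b,c>0$ such that $|k(r)-r|\le b$ for all $r>0$, and
$$k'(r)\ge\max(c,\,1-b/r),\qquad g'(r)\le1/c\qquad\text{for } r\ge1/3 .$$
Since $u\le w$, we have $u<1/2$, so $s/2>1/3$.

If $t\ge s/2$, the derivative bounds on $[t,s]$ give
$$\frac{s}{s-t}\,\partial D^-\ge s-2b,\qquad \frac{\partial D^-}{D^-}\ge c^2 .$$

If $t<s/2$, then $\partial D^-\ge s-t-2b$, so $\frac{s}{s-t}\partial D^-\ge s-4b$. In this case also $\partial D^-\ge k(s)-k(s/2)\ge cs/2$. Furthermore, $u\le w$ gives
$$D^-=\ln\ln(1/w)-\ln(-\ln(1-u))\le\ln s+s\le2s .$$
So $\partial D^-/D^-\ge c/4$.

In both cases $A=(4b+1)/\min(c^2,c/4)$ suffices.

(c) Monotonicity in $d$ is clear, and by symmetry it remains to consider $w$. For $w\ge u$, the minimum is fixed and $\Psi$ decreases. For $w\le u$,
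$$\Lambda_d=s^{1/\alpha}\cdot\frac{1-e^{-t}}{t}\cdot t^{1-1/\alpha},$$
which decreases in $t$. ∎

Fix a window and a leaf $i$. Let $E_i$ be the following event: every off-path child of a MAX ancestor of $i$ has value at most $x$, and every off-path child of a MIN ancestor has value greater than $y$. On this event, leaf $i$ alone decides whether the root lies below, inside or above the window. The posterior probability of $E_i$ is
$$J_i=\prod_{\substack{\text{off-path children } j\\ \text{of MAX ancestors}}}u_j\ \prod_{\substack{\text{off-path children } j\\ \text{of MIN ancestors}}}w_j . \tag{6}$$

The next lemma is the main step. It shows that when rule (5) reaches a new leaf, that leaf is decisive with a probability controlled by the root's two tail probabilities alone.

*Lemma 2:* Suppose rule (5), for a window of length $d$, reaches leaf $i$. Let $u,w,\Psi$ refer to the root, and let $\alpha=\alpha(d)$.

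(a) If $i$ has had $m$ trials, then $\Psi\ge md^2/8$.

(b) If $i$ is untried, then
$$J_i\ \ge\ \frac{uw}{\Lambda_d(u,w)\,(\Psi/\alpha)^A}.$$

*Proof:* Let $v$ be a MAX node on the path and $j$ its selected child. Since $s$ and $t$ add over children, and $j$ minimizes their ratio, we have $s_j\le s_v$ and $s_j/t_j\le s_v/t_v$. We can therefore pass from $(s_j,t_j)$ to $(s_v,t_v)$ in two moves:

1. Move outward along the ray until $s=s_v$.
2. Decrease $t$ to $t_v$, keeping $s$ fixed.

Neither move decreases $D^+$ or $D^-$. By symmetry, the same conclusion holds at MIN nodes. So both $D^+$ and $D^-$ are nondecreasing along the path from the leaf to the root.

(a) It suffices to prove the bound at the leaf. Its posterior density is proportional to $r^a(1-r)^{m-a}$ for some $0\le a\le m$, so its log-density has second derivative at most $-m$. By symmetry, assume that a mode lies at or below the midpoint $z$ of the window. For $r\ge z$, the density at $r+d/2$ is then at most $e^{-md^2/8}$ times the density at $r$. Integrating over $r\ge z$ gives
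$$w_i\le e^{-md^2/8}(1-u_i).$$
Since $-\ln(1-p)/p$ is increasing, $s_i/t_i\ge(1-u_i)/w_i$. Hence $D^+\ge md^2/8$ at the leaf.

(b) At an untried leaf, $u_i=x$ and $w_i=1-y$. Equation (2) gives $y\ge x^{1-\alpha}$ and $1-x\ge(1-y)^{1-\alpha}$. Consequently,
$$D^\pm\ge-\ln(1-\alpha)\ge\alpha \tag{7}$$
at the leaf, and therefore at every node of the path.

For a node $v$ on the path, let $J(v)$ be the product (6) computed in the subtree rooted at $v$. Put
$$H(u,w)=\Psi/\alpha+A\ln(\Psi/\alpha)-\ln\max(u,w).$$
We show by induction that $H(u_v,w_v)+\ln J(v)\ge0$. This holds at the leaf, by (7) and $J(i)=1$.

At a MAX node, $J(v)/u_v=J(j)/u_j$. So it suffices to show that neither of the two moves decreases
$$H+\ln u=\Psi/\alpha+A\ln(\Psi/\alpha)-\max(0,\ln(w/u)).$$
The second move increases $\Psi$ and decreases $w$ with $u$ fixed, so it cannot decrease this quantity.

During the first move, the quantity is constant while $u\ge w$. When $u\le w$, its derivative along the ray is
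$$\left(\frac1\alpha+\frac{A}{D^-}\right)\partial D^- -s-\frac{t}{e^t-1}.$$
By (7), $t/s\le1-\alpha$ on this ray, so $1/\alpha\ge s/(s-t)$. Since $t/(e^t-1)\le1$, Lemma 1(b) shows that the derivative is nonnegative.

The MIN step is symmetric. At the root we obtain $J_i\ge e^{-H(u,w)}$, which is the claim. ∎

### 3.2 COUNTING TRIALS

We next show that few leaves can be decisive. Define the log odds ratio of a node by
$$\Omega_v=\ln\frac{(1-u_v)(1-w_v)}{u_vw_v}>0 .$$

*Lemma 3:* With $u,w,\Omega$ referring to the root,
$$\sum_{\text{leaves } i}J_i\,u_iw_i\Omega_i\ \le\ uw\,\Omega .$$

*Proof:* Put $o_v=(1-F_v)/F_v$, so that $e^{\Omega_v}=o_v(x)/o_v(y)$. At a MAX node, $1+o_v=\prod_j(1+o_j)$.

Let $Z$ be the set of children whose values exceed $y$, conditioned to be nonempty. It equals a given nonempty set $S$ with probability $\prod_{j\in S}o_j(y)/o_v(y)$. Therefore
$$e^{\Omega_v}=\mathbb E\exp\sum_{j\in Z}\Omega_j .$$
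Since $\mathbb P(j\in Z)=w_j/w_v$, Jensen's inequality gives $w_v\Omega_v\ge\sum_jw_j\Omega_j$. Equivalently,
$$u_vw_v\Omega_v\ge\sum_j\Big(\prod_{j'\ne j}u_{j'}\Big)u_jw_j\Omega_j .$$
The symmetric inequality holds at MIN nodes. Iterating down the tree proves the lemma. ∎

*Lemma 4:* On every tree, Window Search stops after an expected number of trials at most
$$K_0\,(2\ell/h)^{A+7}.$$
When it stops, for all $\delta\le p<p'\le1-\delta$ such that $\Delta=Q(p')-Q(p)$ exceeds $2h$,
$$\Lambda_{\Delta-2h}(p,1-p')>K_0 . \tag{8}$$

*Proof:* In an open window, the root has $\Psi\le2\ell$ by (4), and also $\Omega\le2\ell$. By Lemma 2(a), no leaf receives more than $16\ell/h^2+1\le17\ell/h^2$ trials. It remains to count the distinct leaves tried.

Fix a window, and call a time *active* if the algorithm selects that window. Write $P$ for the root's product $uw$. We divide the active times into phases. The first phase starts at the first active time. A new phase starts at the first subsequent active time at which $P$ is less than half its value at the start of the current phase. At active times $\delta^2\le P\le1/4$, so there are at most $3\ell$ phases.

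Condition on the history at the start $\tau$ of a phase. Suppose leaf $i$ receives its first trial at an active time in this phase. By Lemma 2(b) and $\alpha\ge h$, just before that trial,
$$J_i\ \ge\ \theta:=\frac{P_\tau}{2K_0(2\ell/h)^A}.$$
Now $J_i$ is the posterior probability of the fixed event $E_i$. It is therefore a nonnegative martingale, whatever trials are made for other windows. By the maximal inequality, it reaches $\theta$ at or after time $\tau$ with probability at most $J_i(\tau)/\theta$.

Every leaf untried at time $\tau$ satisfies
$$u_iw_i\Omega_i=x(1-y)\int_x^y\frac{dr}{r(1-r)}\ge4h^3 .$$
By Lemma 3, the sum of $J_i(\tau)$ over these leaves is at most $P_\tau\ell/(2h^3)$. So the expected number of new leaves tried for this window during the phase is at most
$$K_0(2\ell/h)^A\,\ell/h^3 .$$
Multiplying by $3\ell$ phases, $h^{-2}$ windows and $17\ell/h^2$ trials per leaf gives the stated bound.

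For (8), round $Q(p)$ up and $Q(p')$ down to the grid. The resulting window has length at least $\Delta-2h$, with $u\ge p\ge\delta$ and $w\ge1-p'\ge\delta$. It is not open, so $\Lambda_{y-x}(u,w)>K_0$. Lemma 1(c) now gives (8). ∎

## 4 RESULTS

Our lower bounds use a root MAX node whose children, called *groups*, are MIN nodes with $n$ leaves each. A group is *touched* once one of its leaves has been tried.

Whatever the history, the untouched groups are independent and have their prior law. We may therefore generate a run from an i.i.d. list of groups, assigning the next entry of the list whenever the policy touches a new group. The root value is the maximum of the values in the whole list.

### 4.1 CREDIBLE INTERVALS

*Theorem 1:* There is an absolute constant $C$ such that, for all $d,\delta\in(0,1/4]$,
$$\frac{d}{250\,\ell}\,K\ \le\ N^*(d,\delta)\ \le\ \left(\frac{\ell}{d}\right)^{C}K,\qquad K=\delta\left(\frac{\ln\delta}{\ln(1-\delta)}\right)^{1/\alpha(d)}.$$
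The upper bound is attained by Window Search, with parameters that do not depend on the tree. The lower bound holds for 2-ply trees.

*Proof:* For the upper bound, take $h=1/\lceil4\ell/d^2\rceil$ and $K_0=e^{2e}K$. Then $d-2h\ge d/2$, and (3) gives
$$\frac1{\alpha(d-2h)}-\frac1{\alpha(d)}\le\frac{4eh}{d^2}\le\frac e\ell .$$
By (4), $\Lambda_{d-2h}(\delta,\delta)\le K_0$. If the final interval had length $\Delta>d$, this would contradict (8) and Lemma 1(c). The cost bound follows from Lemma 4, because $2\ell/h\le10(\ell/d)^2$ and $\ell/d>5$.

For the lower bound, write $\alpha=\alpha(d)\le1/2$ and put
$$q=(1-\alpha)^{1/\alpha}\ge1/4,\qquad x=1-q^{1-\alpha},\qquad y=1-q,\qquad t_0=-\ln(1-\delta).$$
By (2), $y-x=d$. Let $n$ be the largest integer with $q^{-n}\le e^{-1}(\ell/t_0)^{1/\alpha}$, and set
$$B=t_0q^{-n}\ge\frac K{4e},\qquad M=\left\lfloor\frac{\alpha B}{16\ell}\right\rfloor .$$
If $M=0$, the claimed bound is less than 1, and a tree with a single leaf needs at least one trial. So assume $M\ge1$, which implies $n\ge1$.

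Take $G=\lceil B\rceil+M\le B(1+\alpha/8)$ groups. A group exceeds $y$ with prior probability $q^n=t_0/B$. It exceeds $x$ with prior probability
$$p=q^{n(1-\alpha)}\le e^{-\alpha}\ell/B\le\alpha/16 .$$

Let $T$ be the number of trials a policy makes before reaching the required interval. Consider the posterior at time $\min(T,M)$. At least $B$ groups are untouched, so
$$\mathbb P(V\le y\mid\text{data})\le(1-t_0/B)^B<1-\delta .$$
Hence $Q(1-\delta)>y$.

For the other tail, the bounds on $G$ and $p$ give
$$(1-p)^G\ge\exp\left(-\frac{Gp}{1-p}\right)\ge\exp(-\ell e^{-\alpha/2})\ge\delta e^{\alpha/3}.$$
Let $E$ be the event that some group touched by time $\min(T,M)$ has value greater than $x$. If $\mathbb P(E\mid\text{data})\le\alpha/4$, then
$$\mathbb P(V\le x\mid\text{data})\ge\delta e^{\alpha/3}(1-\alpha/4)>\delta .$$
In that case $Q(\delta)<x$, and the interval is longer than $d$.

Thus $T\le M$ requires $\mathbb P(E\mid\text{data})>\alpha/4$. But $\mathbb P(E)\le Mp\le\alpha/16$, so Markov's inequality gives $\mathbb P(T\le M)\le1/4$. Finally,
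$$\mathbb E\,T\ge\frac34(M+1)\ge\frac{3\alpha K}{256\,e\,\ell}\ge\frac{dK}{250\,\ell}.\qquad∎$$

By (3) and (4), $\ln K\ge\ell(1/\alpha-1)\ge\ell/(2ed)$. The two bounds in Theorem 1 therefore differ by a factor polylogarithmic in $K$, throughout the stated range. In particular,
$$\ln N^*(d,\delta)\sim\frac1{ed}\ln\frac{\ln\delta}{\ln(1-\delta)}\qquad(d\to0,\ \delta\text{ fixed}),$$
$$N^*(d,\delta)=(1/\delta)^{1/\alpha(d)-1+o(1)}\qquad(\delta\to0,\ d\text{ fixed}).$$
For example, an interval of length $1/4$ costs $1/\delta$ trials in the worst case, up to powers of $\ln(1/\delta)$.

### 4.2 VALUE AND DECISION ERROR

Define
$$\kappa=\int_0^{1/2}\ln\frac{\ln p}{\ln(1-p)}\,dp=0.968\ldots$$
This is the mean absolute deviation of a standard Gumbel variable from its median. We have $\kappa/e=0.356\ldots$

*Theorem 2:* As $N\to\infty$,
$$R^*(N)=\frac{\kappa+o(1)}{e\ln N}.$$
The upper bound is attained by Window Search followed by the posterior median. The lower bound holds for 2-ply trees.

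*Proof:* Put $L=\ln N$. Run Window Search with
$$h=1/\lceil L^3\rceil,\qquad\delta=L^{-3},\qquad K_0=NL^{-3}(2\ell/h)^{-(A+7)},$$
and interrupt it after $N$ trials if necessary. By Lemma 4 and Markov's inequality, it is interrupted with probability at most $L^{-3}$. Note that $\ln K_0=L-O(\ln L)$.

Suppose it is not interrupted. Whenever (8) applies, it gives
$$\alpha(\Delta-2h)<\frac{\Psi(p,1-p')}{\ln K_0}\le\frac{2\ell}{\ln K_0}=o(1).$$
Using the middle inequality of (3), we obtain, for all $\delta\le p<p'\le1-\delta$,
$$Q(p')-Q(p)\le2h+\beta\,\Psi(p,1-p'),\qquad\beta=\frac{1+o(1)}{eL}. \tag{9}$$
Here $\beta$ depends only on $N$. The posterior expected error of the median is
$$\int_0^{1/2}\big(Q(1-p)-Q(p)\big)\,dp\le\delta+h+\beta\kappa .$$
This proves the upper bound.

For the lower bound, take $n=\lceil L+3\ln L\rceil$ and $G=\lceil e^n\rceil$, and use $G+N$ groups. Let $V'$ be the maximum of the last $G$ entries of the i.i.d. list. Then $V'$ is independent of the data, and
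$$\mathbb P(V\ne V')=\frac N{G+N}\le L^{-3}.$$
The quantile function of $V'$ is $Q_0(p)=1-(1-p^{1/G})^{1/n}$. For fixed $0<p<p'<1$, it follows that
$$eL\,\big(Q_0(p')-Q_0(p)\big)\ \longrightarrow\ \ln\frac{\ln p}{\ln p'} . \tag{10}$$
Every estimate has error at least
$$\int_0^{1/2}\big(Q_0(1-p)-Q_0(p)\big)\,dp-L^{-3}.$$
Fatou's lemma and (10) complete the proof. ∎

*Theorem 3:* For each fixed $W\ge2$, as $N\to\infty$,
$$\frac{\ln W-o(1)}{e\ln N}\ \le\ S^*(N,W)\ \le\ \frac{\ln W+1+o(1)}{e\ln N}.$$

*Proof:* Apply the policy of Theorem 2 to each root child, with budget $\lfloor N/W\rfloor$. Recommend the child $j^*$ with the largest posterior median $m_j$. Except with probability $O(L^{-3})$, inequality (9) holds for every child, with $\beta=(1+o(1))/(eL)$.

Given the data, write the children's values as $V_j=Q_j(U_j)$, where the $U_j$ are independent and uniform. The loss is at most
$$\max_j(V_j-m_j)+(m_{j^*}-V_{j^*}).$$
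Except with probability $2W\delta$, all $U_j$ lie in $[\delta,1-\delta]$. By (9) and Lemma 1(a), the loss is then at most
$$4h+\beta\ln^+\frac{\ln2}{\min_j\ln(1/U_j)}+\beta\ln^+\frac{\ln2}{\ln(1/(1-U_{j^*}))},$$
where $\ln^+=\max(0,\ln)$.

The two denominators are exponential variables of rates $W$ and 1. Put $I(z)=\int_0^z(1-e^{-r})\,dr/r$. The two $\ln^+$ terms then have expectations $I(W\ln2)$ and $I(\ln2)$. The alternating power series of $I$ gives $I(\ln2)<0.59$ and $I(2\ln2)<1.03$. Hence
$$I(W\ln2)+I(\ln2)\le\ln(W/2)+I(2\ln2)+I(\ln2)<\ln W+1,$$
which proves the upper bound.

For the lower bound, place a copy of the hard tree from Theorem 2 below each root move. The corresponding variables $V'_1,\dots,V'_W$ are i.i.d. and independent of the data. The expected loss is therefore at least
$$\mathbb E\max_jV'_j-\mathbb E V'_1-WL^{-3}=\int_0^1\big(Q_0(p^{1/W})-Q_0(p)\big)\,dp-WL^{-3}.$$
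By (10), $eL$ times the integrand tends to $\ln W$. Fatou's lemma gives the claim. ∎

A restriction on the root width is necessary here. Suppose the root has sufficiently many groups, each with $n\gg N$ leaves. Then the best group has value near 1. The recommended group contains at least $n-N$ untried leaves, so its expected value is near 0.

### 4.3 COMPARISON WITH BAYES-UCT

*Theorem 4:* Consider UCT, Bayes-UCT1, Bayes-UCT2 or uniformly random descent, with exact posterior moments and ties broken uniformly at random. For every $N$, the supremum over trees of the mean absolute error after $N$ trials is at least $1/192$. This holds whatever estimate of $V$ is computed from the trials.

*Proof:* Let the root be a MAX node with one *key* child and $M>N$ *decoys*.

The key child is a MIN node with two leaves. Its value $X$ has mean $1/3$ and variance $1/18$.

Each decoy is a MIN node whose children are one leaf and $\lceil(4/3)^n\rceil$ MAX nodes with $n$ leaves each. The minimum of these MAX nodes exceeds $r$ with probability
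$$(1-r^n)^{\lceil(4/3)^n\rceil},$$
so it tends to $3/4$ in probability as $n\to\infty$. The decoy's value thus tends in law to $\min(U,3/4)$, with $U$ uniform. This limit has mean $15/32>1/3$ and variance $63/1024>1/18$.

For large $n$, an untouched decoy therefore has a strictly larger Bayes-UCT2 index than the untouched key child. Since $M>N$, Bayes-UCT2 never enters the key child. Each of the other three rules enters it with probability at most $N/(M+1)$. In every case, outside an event of at most this probability, the estimate agrees with a random variable independent of $X$.

Taking $M$ large and then $n$ large makes the maximum of the decoys arbitrarily close to $3/4$ in mean. So the error is at least
$$\min_c\,\mathbb E\,|\max(3/4,X)-c|-o(1).$$
The minimum is attained at the median $c=3/4$, and equals $\int_{3/4}^1(1-r)^2\,dr=1/192$. ∎

The decoys have large variance, but their uncertainty concerns values that are almost certainly irrelevant to the root. Rule (5) avoids this difficulty by measuring uncertainty across a window in which the root is undecided.

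## 5 RELATED WORK

Distribution-free guarantees for the bandit-tree model were given by Teraoka et al. [15] and Kaufmann and Koolen [9]. Recent work treats threshold decisions [13] and fixed budgets [11]. These results apply to fixed payoff rates, and their bounds depend on the tree and on the gaps between its values. Our bounds average over the prior and depend on neither.

Pearl [14] showed that the value of a deep regular tree with i.i.d. leaves converges to a quantile of the leaf distribution. Martin and Stasiński [12] study the corresponding question for Galton-Watson trees. Those results concern particular families of trees before any trials are made. Baum and Smith [3] and Delattre and Fournier [6] use propagated probabilities to decide where to search next. Our rule shares with theirs the aim of finding leaves that affect the root.

The closest earlier result is Austin's theorem [2]. It implies that a function on $[0,1]^n$ which is 1-Lipschitz in the maximum norm is $\varepsilon$-close in mean to a function of a number of coordinates bounded in terms of $\varepsilon$. Minimax values are such functions, so $R^*(N)\to0$ is a consequence. Austin's argument descends from those of Kahn, Kalai and Linial [8] and Friedgut [7]. Applying Friedgut's theorem to the events $\{V>r\}$ also suggests the order $1/\ln N$, with an unspecified constant. Since the cost is exponential in the accuracy, losing a constant there loses a power of the number of trials. Theorem 1 loses only polylogarithmic factors, including when $\delta$ is arbitrarily small.

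Several of our ingredients have classical sources. The hard trees are the tribes of Ben-Or and Linial [4], whose Gumbel limit is described by Ahlberg and Steif [1]. The propagation of (7) is a form of the closure theorem of Birnbaum, Esary and Marshall [5] for increasing average failure rates. The quantity $J_i$ is a two-threshold version of the influence of a variable, and Lemma 3 is a finite-window counterpart of Russo's formula. To our knowledge, rule (5), Lemma 2(b) and the resulting bounds on the number of trials are new.

## 6 CONCLUSIONS

For known trees with independent uniform payoff rates, the cost of Bayesian search is bounded in terms of the requested accuracy alone. We determined the worst-case cost of a credible interval up to polylogarithmic factors, and the worst-case value error up to a factor $1+o(1)$. Both are realized by 2-ply trees. For the decision error at fixed root width $W$, our leading constants leave a gap between $\ln W$ and $\ln W+1$.

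These results count trials rather than computation. Initializing the prior CDFs may require a pass through the whole tree. The worst-case cost is also very large at high accuracy, and we have not tested Window Search on the trees used in [16].

Two extensions seem natural. Window Search is sequential, and we do not know whether an allocation fixed in advance can attain the constant in Theorem 2. Our proofs also use the independence of sibling subtrees at every step, so transpositions and correlated payoff rates will require a different argument.
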